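\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wu}{W_{\mathrm{uni}}}
\newcommand{\Wa}{W_{\mathrm{all}}}

\title{Communication Complexity of the Fast Multipole Method:\\
Coulomb Potentials Below the Surface-to-Volume Bound at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard bound on the communication of the three-dimensional fast multipole method (FMM), with $N$ particles on $P$ processes, is $\Oh(\log P+(N/P)^{2/3})$ per process. It assumes fixed accuracy and a tree of logarithmic depth, and does not count setup. We show that its exponent is not optimal for the Coulomb potential. At fixed accuracy, with the usual FMM error guarantee and again without setup, $\Oh((N/P)^{1/3})$ words per process suffice for uniform distributions, and $\Oh((N/P)^{1/2})$ words suffice for every distribution. The charges are arbitrary. Each process performs $\Oh(N/P)$ operations and exchanges $\Oh(1)$ messages in total, over $\Oh(\log P)$ rounds. Both exponents are optimal among deterministic algorithms with balanced particle assignments. The gain requires the tolerance to be large compared with $(N/P)^{-1/3}$, and we prove that this restriction is necessary. The algorithm selects halo cells according to their charge, whereas any algorithm that is linear in the charges needs $\Omega((N/P)^{2/3}/\log(2N/P))$ words on a lattice. The upper bounds extend, with the corresponding exponents, to kernels $|x-y|^{-s}$ in any fixed dimension and to $\mathcal H^2$-matrices with the same block structure and decay.
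\end{abstract}

\section{Introduction}

\subsection{Halo exchange in the fast multipole method}

The fast multipole method \cite{GR} evaluates the potentials of $N$ charges with $\Oh(N)$ operations. On $P$ processes, each holding about $n=N/P$ particles, its scalability depends on how many expansions must be transmitted. Yokota, Turkiyyah and Keyes \cite{YTK}, building on Ibeid \textit{et al.}\ \cite{Ibeid}, give the bound $\Oh(\log P+n^{2/3})$ in three dimensions, for uniform distributions and for nonuniform ones whose trees have logarithmic depth. The first term comes from the global tree and the second from the halo of a subdomain. Later work retains this as the reference bound \cite{Abduljabbar,Kailasa}, and we know of no asymptotic improvement.

The term $n^{2/3}$ counts the cells on the surface of a subdomain. For the Coulomb potential, most of these cells need not be sent. Suppose that a subdomain has side $H$ and total absolute charge $\mu$. At relative tolerance $\eps$, a nearby target can absorb an error of order $\eps\mu/H$. A halo cell of side $h$ contributes at most its absolute charge divided by $h$. Hence only $\Oh(H/(\eps h))$ of the roughly $(H/h)^2$ halo cells of that size can matter. Which cells matter depends on the charges, but the sender can identify them without further communication. We turn this observation into an algorithm for all particle distributions and prove that the resulting exponents cannot be lowered.

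Section~\ref{sec:model} fixes the model, and Section~\ref{sec:earlier} identifies the earlier ideas that we use. Section~\ref{sec:fmm} proves the upper bounds, first for uniform and then for nonuniform distributions, followed by the lower bounds. Section~\ref{sec:alg} treats hierarchical matrices and linear algorithms. Section~\ref{sec:concl} lists the conclusions and open problems.

\subsection{Machine model and accuracy}\label{sec:model}

Fix a dimension $d\ge2$ and an exponent $s>0$. The Coulomb case is $d=3$, $s=1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Let $X\subset[0,1)^d$ consist of $N$ distinct particles with real charges $q_y$, and put
\[
u(x)=\sum_{y\in X\setminus\{x\}}\frac{q_y}{|x-y|^s},\qquad
w(x)=\sum_{y\in X\setminus\{x\}}\frac{|q_y|}{|x-y|^s}.
\]
Given $0<\eps\le1/4$, the task is to compute $\tilde u$ with
\begin{equation}\label{eq:acc}
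|\tilde u(x)-u(x)|\le\eps\,w(x)\qquad\text{for all }x\in X.
\end{equation}
This is the guarantee of an FMM that approximates every pairwise interaction to relative error $\eps$. For charges of one sign it is a relative error bound on every potential.

There are $P$ processes, $2\le P\le N$, which exchange point-to-point messages, and $n=N/P$. Each particle is assigned to one process, which initially holds its charge and must output its potential. The assignment is \emph{balanced} if no process has more than $2n$ particles. As in \cite{YTK}, we measure the evaluation and not the setup: the assignment, interaction lists and translation operators are prepared from $X$, $P$ and $\eps$, before the charges are known. A \emph{word} is a real number or an index of $\Oh(\log N)$ bits. We will check that $\Oh(\log(N/\eps))$ significant bits suffice for the real numbers sent by our FMM.

Let $h_0$ be the smallest power of two with $h_0\ge N^{-1/d}$. We call $X$ \emph{uniform} if every dyadic cube of side $h_0$ contains at most $b$ particles, for a constant integer $b$. This includes cubic lattices, and full trees whose leaves each hold between one and $b$ particles. Unless stated otherwise, implied constants depend only on $d$, $s$ and, for uniform sets, $b$.

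\subsection{Related hierarchical algorithms}\label{sec:earlier}

Letting the charges steer a tree algorithm is an old idea. Salmon and Warren \cite{SW} and Dehnen \cite{Dehnen} use data-dependent acceptance criteria, and Grama \textit{et al.}\ \cite{Grama} adapt the expansion degree to the cluster. Our count of significant cells also resembles the total sensitivity bounds used for coresets \cite{LS}. What is new here is the worst-case communication bound obtained from such a rule, and its optimality.

Distribution-independent bounds on arithmetic work come from well-separated pair decompositions and compressed trees \cite{CK,SAF}. We also use Morton ordering \cite{WS}, graded trees \cite{Sundar}, tree contraction \cite{MR}, and the separation of global and local trees from \cite{Ibeid,YTK}. Choosing a boundary by averaging over concentric surfaces is a standard separator technique; see, for example, \cite{HQ}. General partitioning theorems \cite{KST,Steurer} convert separators into a bound on the largest boundary of a part. We need in addition a bounded number of neighbors and control of the boundary at each scale, so we construct the partition directly.

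\section{Communication Complexity of a Filtered Fast Multipole Method}\label{sec:fmm}

Table~\ref{tab:compare} compares the bounds. Lashuk \textit{et al.}\ \cite{Lashuk} reduce the factor $P$ in the bound of Teng \cite{Teng} by a hypercube exchange. Ibeid \textit{et al.}\ \cite{Ibeid} replace the remaining product by a sum, and \cite{YTK} carries their surface-to-volume argument over to nonuniform trees of logarithmic depth. We lower the exponent, remove the depth assumption, and remove $\log P$ from the traffic of each process. The number of rounds remains $\Oh(\log P)$.

\begin{table}[ht]
\centering
\caption{Communication for the Coulomb potential at fixed accuracy, with $n=N/P$. Earlier bounds are as tabulated in \cite{YTK}, with Teng's nonuniformity parameter held constant.}
\label{tab:compare}
\medskip
\begin{tabular}{|l|l|c|}
\hline
Reference & Distribution & Communication\\
\hline\hline
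Teng \cite{Teng} & logarithmic depth & $\Oh(Pn^{2/3}(\log N)^{1/3})$\\
Lashuk \textit{et al.}\ \cite{Lashuk} & uniform & $\Oh(\sqrt P\,n^{2/3})$\\
Ibeid \textit{et al.}\ \cite{Ibeid} & uniform & $\Oh(\log P+n^{2/3})$\\
Yokota \textit{et al.}\ \cite{YTK} & logarithmic depth & $\Oh(\log P+n^{2/3})$\\
\hline
Theorem~\ref{thm:upper} & uniform & $\Oh(n^{1/3})$\\
Theorem~\ref{thm:upper} & arbitrary & $\Oh(n^{1/2})$\\
\hline
\end{tabular}
\end{table}

Let $k=\Oh(\log^d(1/\eps))$ be the number of coefficients in an expansion, and define
\[
\Wu=\min\Bigl\{n^{1-1/d},\ \frac{n^{s/d}}{\eps}\Bigr\},\qquad
\Wa=\min\Bigl\{n^{1-1/d},\ \Bigl(\frac{n^s}{\eps}\Bigr)^{1/(s+1)}\Bigr\}.
\]

\begin{theorem}\label{thm:upper}
For every $X$, $P$ and $\eps$ as in Section~\ref{sec:model}, there are a balanced assignment and a deterministic FMM that satisfies \eqref{eq:acc} for all charges, with the following costs.
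\begin{enumerate}
\item[(a)] Each process sends and receives $\Oh(1)$ messages. They contain $\Oh(k\Wa)$ words in total, and $\Oh(k\Wu)$ words if $X$ is uniform.
\item[(b)] Each process performs $\Oh(k^2n)$ arithmetic operations and comparisons.
\item[(c)] There are $\Oh(\log P)$ rounds. In all rounds but one, each message has $\Oh(k)$ words.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $P\ge4$ and $s\ne d-1$. Consider any balanced assignment and any deterministic algorithm satisfying \eqref{eq:acc}, with unlimited local computation.
\begin{enumerate}
\item[(a)] On a cubic lattice of $N=\ell^d\ge P$ points, some process receives $\Omega(\Wu)$ bits for some charges in $\{0,1\}$.
\item[(b)] For every $\nu\ge1$ there is a set $X$, depending only on $d,s,\nu,P,\eps$ and with $\nu\le N/P=\Oh(\nu)$, on which the same holds with $\Omega(\Wa)$ bits.
\end{enumerate}
The constants are independent of $\eps$ if $s>d-3$, in particular if $d\le3$. Otherwise they may depend on $\eps$.
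\end{theorem}

In the Coulomb case the two theorems match in both $n$ and $\eps$, up to the factor $k$ and the word length. Both $\Wu$ and $\Wa$ are smaller than $n^{1-1/d}$ exactly when $\eps>n^{-(d-1-s)/d}$. There is thus no gain in the exponent when $s\ge d-1$.

\subsection{Cells and layouts}

Until Section~\ref{sec:lower}, distances and diameters refer to the maximum norm. A \emph{cell} is a half-open dyadic cube $B\subset[0,1)^d$. Its side is $h_B$. For odd $\lambda$, the concentric half-open cube of side $\lambda h_B$ is denoted by $\lambda B$. Cells $B,B'$ of equal side $h$ are \emph{adjacent} if $B'\subset3B$. They form an \emph{interaction pair} if they are not adjacent but their parents are. In that case
\begin{equation}\label{eq:pair}
B'\subset7B,\qquad h<\|x-y\|<4h\quad(x\in B,\ y\in B').
\end{equation}
Adjacency holds at the root and passes from cells to their parents, so each ordered pair of distinct particles lies in exactly one interaction pair. A cell is \emph{active} if it belongs to an interaction pair in which both cells contain particles.

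Up to translation and scaling there are finitely many interaction pairs, and the kernel is real-analytic near the closure of each. Truncating its Chebyshev series therefore gives, on each pair, a polynomial approximation with relative error at most $\eps/4$ and degree less than $p=\Oh(\log(1/\eps))$ in every coordinate. Put $k=p^d$. The \emph{expansion} in $B$ of a set $Y\subset X\cap B$ is the vector of moments
\[
\sum_{y\in Y}q_y\,\xi_B(y)^\beta,\qquad\beta\in\{0,\dots,p-1\}^d,
\]
where $\xi_B$ translates and scales $B$ onto $[-1,1)^d$. Translation to any ancestor cell (M2M) is an exact $k\times k$ linear map, and its transpose translates local polynomials (L2L). The coefficients of the approximation form the M2L matrix. Thus one operation can skip any number of levels.

We will repeatedly use the following \emph{compressed pass}. Given particles $Y$ and a family $\mathcal F$ of cells, link each particle and each cell to the smallest member of $\mathcal F$ that properly contains it, if there is one. Following these links computes the expansions of $Y\cap B$ for all $B\in\mathcal F$ in $\Oh(k^2(|Y|+|\mathcal F|))$ operations. Disjoint cells with known expansions can play the role of the particles. The sizes of our families are controlled by a version of the linear bound on well-separated pairs \cite{CK}.

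\begin{lemma}\label{lem:count}
Fix $\Lambda\ge1$ and let $Y$ be a finite set. There are $\Oh_\Lambda(|Y|)$ cells $B$ for which two points of $Y$ lie within $\Lambda h_B$ of $B$ and are at least $h_B/\Lambda$ apart.
\end{lemma}

\begin{proof}
Let $\pi(r)$ be the largest size of a subset of $Y$ with pairwise distances at least $r$. Suppose that $t_h$ of the cells in question have side $h$. Greedily select $\Omega_\Lambda(t_h)$ of them at mutual distances at least $3\Lambda h$, and fix a witnessing pair of points for each. Every pair has diameter at most $3\Lambda h$, and different pairs are at least $\Lambda h$ apart.

Take a set $D$ attaining $\pi(5\Lambda h)$. At most one point of $D$ is at distance less than $h/\Lambda$ from a given pair. Deleting these points and inserting all the pairs gives a set with pairwise distances at least $h/\Lambda$, and gains at least one point per pair. Hence $t_h=\Oh_\Lambda(\pi(h/\Lambda)-\pi(5\Lambda h))$. Since $\pi$ is nonincreasing, these differences sum over dyadic $h$ to at most $\lceil\log_2(5\Lambda^2)\rceil\,|Y|$.
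\end{proof}

Call two cells \emph{close} if their sides differ by a factor of at most $8$ and their distance is at most $10$ times the larger side. Each cell is close to $\Oh(1)$ cells. A \emph{layout} consists of three objects:
\begin{itemize}
\item a finite \emph{global tree} $\T$ of cells, rooted at $[0,1)^d$, in which each cell is either a leaf or is \emph{split} into all its $2^d$ children;
\item a partition of $X$ into possibly empty \emph{patches} $X_Q\subset3Q$, one for each leaf $Q$;
\item a partition of $\T$ into \emph{groups}. A group \emph{owns} the patches of its leaves.
\end{itemize}
A cell of $\T$ is \emph{exposed} if it is close to a cell of another group, and the two groups are then \emph{neighbors}. We require the following properties, where $C_0$ is a constant.
\begin{enumerate}
\item[(L1)] If $B$ is split, every cell of side $h_B$ in $7B$ belongs to $\T$.
\item[(L2)] There are $\Oh(P)$ groups. Each has $\Oh(1)$ exposed cells, and hence $\Oh(1)$ neighbors.
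\item[(L3)] Each group owns at most $\max\{n,C_0\}$ particles and contains $\Oh(n)$ active cells.
\end{enumerate}
An interaction pair is \emph{global} if at least one of its cells is split. Otherwise it is \emph{local}, and each of its cells is contained in a leaf.

\begin{lemma}\label{lem:close}
Assume (L1).
\begin{enumerate}
\item[(a)] If $X_Q$ meets a leaf $R$, then $h_Q/2\le h_R\le2h_Q$ and $R$ is close to $Q$.
\item[(b)] The cells of a global pair belong to $\T$ and are close.
\item[(c)] If one cell of a local pair of side $h$ meets $X_Q$ and the other meets $X_{Q'}$, then $Q$ and $Q'$ are close and $h\le2\min\{h_Q,h_{Q'}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that if $Q,R$ are leaves with $h_R\le h_Q/4$, then $R$ misses $3Q$. Otherwise the ancestor $B$ of $R$ with side $h_Q/2$ is split and lies in $3Q$. Then $7B$ contains a child of $Q$, which belongs to $\T$ by (L1), a contradiction.

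In (a), $R$ meets $3Q$, so $h_R\ge h_Q/2$ and the distance from $R$ to $Q$ is at most $h_Q$. If $h_R\ge4h_Q$, then $Q$ meets $3R$, contrary to the claim. Part (b) follows from (L1) and \eqref{eq:pair}.

For (c), let the cells be $B\subset R$ and $B'\subset R'$, with $R,R'$ leaves. If $h_{R'}\le h_R/4$, then $B'\subset7B\subset3R$, contrary to the claim. By symmetry, $h_R$ and $h_{R'}$ differ by a factor of at most $2$. By (a), $h_Q$ and $h_{Q'}$ differ by a factor of at most $8$, and $h\le2\min\{h_Q,h_{Q'}\}$. The distance between $Q$ and $Q'$ is at most $h_Q+4h+h_{Q'}\le10\max\{h_Q,h_{Q'}\}$.
\end{proof}

A \emph{halo cell} of a leaf $Q$ is a cell that meets $X_Q$ and forms a local pair with a cell meeting another patch. It has \emph{depth} $j$ if its side is $2^{-j}h_Q$. Lemma~\ref{lem:close}(c) gives $j\ge-1$. Let $c_j(Q)$ count the halo cells of depth $j$. Our last requirement has two parameters, an integer $J\ge0$ and a number $Z\ge0$.
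\begin{enumerate}
\item[(L4)] For every leaf $Q$, we have $c_j(Q)=\Oh(2^{(d-1)j})$ for all $j$, and $\sum_{j>J}c_j(Q)\le Z$.
\end{enumerate}

\subsection{Global and local communication}

\begin{proposition}\label{prop:run}
Given a layout satisfying (L1)--(L4), the conclusions of Theorem~\ref{thm:upper} hold with the word bound in (a) replaced by
\[
\Oh\Bigl(k\bigl(\min\{2^{(d-1)J},\,2^{sJ}/\eps\}+Z\bigr)\Bigr).
\]
\end{proposition}

The global tree may be very deep, so we evaluate it by tree contraction \cite{MR}. We include the short proof of the form that we need.

\begin{lemma}\label{lem:contract}
Consider a rooted tree with $t$ nodes, each carrying a vector and having $\Oh(1)$ children. All subtree sums can be computed by a circuit of $\Oh(t)$ addition and copy gates, with bounded fan-in and fan-out and depth $\Oh(\log2t)$. Each gate belongs to a node, and every wire leads to a gate of the same node or of an ancestor.
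\end{lemma}

\begin{proof}
If $t\ge2$, at least $(t-1)/2\ge t/4$ nonroot nodes have at most one child. Keeping the larger parity class of depths gives a set $I$ of at least $t/8$ such nodes, no two adjacent. For each $v\in I$, add its vector to that of its parent, delete $v$, and attach its child, if any, to its parent. This preserves the subtree sums of the surviving nodes and increases no degree. Compute those sums recursively. The sum at $v\in I$ is then its own vector plus the sum at its child, if any. Using fresh copy gates, each stage has constant depth, bounded fan-in and fan-out, and $\Oh(1)$ gates per current node. The number of nodes decreases geometrically.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
\emph{Assignment.} Sort the groups by decreasing number of particles and deal them cyclically to the processes. Each process gets $\Oh(1)$ groups. Every group after its first is no larger than the average group of the preceding cycle. It therefore gets at most $n+\max\{n,C_0\}$ particles, which is at most $2n$ if $n\ge C_0$. If $n<C_0$, take any balanced assignment, forward each charge to the process that runs its group, and return the results. This adds $\Oh(1)$ one-word messages per process. It now suffices to bound the costs per group.

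\emph{Global phase.} There are four steps.
\begin{enumerate}
\item For each leaf $R$ that meets a patch $X_Q$, the group of $Q$ forms the expansion of $X_Q\cap R$ in $R$ and gives it to the group of $R$. If the groups differ, both leaves are exposed by Lemma~\ref{lem:close}(a). Each group thus exchanges $\Oh(1)$ expansions and learns the full expansions of its nonempty leaves. There are $\Oh(n)$ of these, since each is exposed or contains a particle owned by the group.

\item Cut all edges of $\T$ that join different groups, and call the components \emph{fragments}. Both ends of a cut edge are exposed. Hence each group has $\Oh(1)$ fragments, and the fragments form a tree with $\Oh(P)$ nodes and bounded degree. For each fragment, sum the expansions of the leaves of $\T$ that belong to it, translated to its top cell. Apply Lemma~\ref{lem:contract} to these vectors, placing $\Oh(1)$ gates on each process and applying M2M along the wires. After $\Oh(\log P)$ rounds this yields the full expansion of every top cell, which is delivered to the parent fragment. A compressed pass in each fragment then gives the full expansions of its active cells.

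\item For each global pair of nonempty cells, the group of the target cell applies M2L. By Lemma~\ref{lem:close}(b), a message is needed only if both cells are exposed.

\item Steps 1 and 2 form a linear circuit from the charges to the expansions of the active cells of $\T$. Run its transpose on the results of step 3. This adds, at each particle, the values of the local polynomials of all such cells containing it. Transposition reverses the messages and preserves the costs.
\end{enumerate}
The phase uses $\Oh(1)$ messages of $\Oh(k)$ words and, by (L3), $\Oh(k^2n)$ operations per process.

\emph{Local phase.} Let $(B,B')$ be a local pair with target cell $B$, and let $X_Q$ meet $B'$. Each group that owns a particle in $B$ needs the expansion of $X_Q\cap B'$. It applies M2L to this expansion and evaluates the result at its own particles in $B$.

By Lemma~\ref{lem:close}(c), a pair that concerns a given group, as source or as target, has in both cells particles owned by that group or its neighbors. Applying Lemma~\ref{lem:count} to these $\Oh(n)$ particles shows that there are $\Oh(n)$ such pairs. Each cell of a local pair meets $\Oh(1)$ patches, by Lemma~\ref{lem:close}(a). So one compressed pass per patch, the M2L operations, and one transposed pass cost $\Oh(k^2n)$ per group. Each group computes its outgoing expansions from its own charges. Therefore all transfers take one round, with one message per neighbor, and they involve only halo cells of exposed leaves.

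\emph{The filter.} Write $\mu(Y)=\sum_{y\in Y}|q_y|$. These sums are accumulated along with the expansions. For a halo cell $B'$ of $Q$ at depth $j$, the expansion of $X_Q\cap B'$ is \emph{withheld} from other groups if
\begin{equation}\label{eq:filter}
j\le J\qquad\text{and}\qquad
\mu(X_Q\cap B')\le\theta\eps\,2^{-s(j+J)/2}\,\mu(X_Q),
\end{equation}
where $\theta>0$ is a small constant. Receivers treat withheld expansions as zero. Each transmitted expansion carries its index in the precomputed list.

Cells of the same depth are disjoint. At a depth $j\le J$, at most $2^{s(j+J)/2}/(\theta\eps)$ of them are therefore transmitted, and these bounds sum to $\Oh(2^{sJ}/\eps)$. By (L4) the same total is also $\Oh(2^{(d-1)J})$, and greater depths add at most $Z$. Since a group has $\Oh(1)$ exposed leaves and $\Oh(1)$ neighbors, the word bound follows for both sending and receiving.

\emph{Accuracy.} Each pairwise interaction is either approximated exactly once or omitted by the filter. The approximated terms contribute an error of at most $\eps w(x)/4$.

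Fix a target $x$ and a patch $X_Q$ from which some term is omitted at $x$. At each depth, $x$ interacts with at most $7^d$ cells. By \eqref{eq:pair} and \eqref{eq:filter}, the omitted terms from $X_Q$ have total absolute value at most
\begin{equation}\label{eq:omit}
\sum_{j\le J}7^d\,\theta\eps\,2^{-s(j+J)/2}\,\frac{\mu(X_Q)}{(2^{-j}h_Q)^s}
\le\frac{7^d\theta\eps}{1-2^{-s/2}}\cdot\frac{\mu(X_Q)}{h_Q^s}.
\end{equation}
The particle $x$ is owned by another group, so $x\notin X_Q$. By \eqref{eq:pair} and Lemma~\ref{lem:close}(c), it is within $8h_Q$ of some point of $X_Q$, and hence within $11h_Q$ of all of them. Thus
\[
\frac{\mu(X_Q)}{h_Q^s}\le(11\sqrt d)^s\sum_{y\in X_Q}\frac{|q_y|}{|x-y|^s}.
\]
Choose $\theta=(1-2^{-s/2})/(4\cdot7^d(11\sqrt d)^s)$ and sum \eqref{eq:omit} over the patches, which are disjoint. The omitted terms total at most $\eps w(x)/4$, so the whole error is at most $\eps w(x)/2$.
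\end{proof}

The remaining error allowance covers rounding of the messages. If $B''$ is an ancestor of $B$, each coordinate of $\xi_{B''}$ is $\lambda\xi+\tau$, where $\xi$ is the corresponding coordinate of $\xi_B$, $\lambda>0$ and $\lambda+|\tau|\le1$. So M2M does not increase the maximum norm. The Chebyshev expansion shows that the entries of an M2L matrix at side $h$ have absolute sum at most $2^{\Oh(p)}h^{-s}=\eps^{-\Oh(1)}h^{-s}$. A retained contribution of $q_y$ to $\tilde u(x)$ passes through one chain of M2M maps, one M2L matrix and one chain of transposed M2M maps, with $\Oh(\log P)$ messages on the way. Rounding to relative precision $\rho$ inserts at each message a diagonal matrix within $\rho$ of the identity. For $\rho\log P\le1$, the contribution changes by at most $\eps^{-\Oh(1)}\rho\log P\cdot|q_y|\,|x-y|^{-s}$. Hence $\Oh(\log(N/\eps))$ significant bits suffice.

\subsection{Uniform distribution}

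Let $X$ be uniform. Let $H$ be the largest power of two with $H\ge h_0$ and $b(3H/h_0)^d\le n$, or let $H=h_0$ if there is none. Then $H\le1$ and $H/h_0=\Theta(n^{1/d})$. Take for $\T$ the full tree with leaves of side $H$, and let each cell be its own group. The tree has $\Oh(H^{-d})=\Oh(P)$ cells, so (L1) and (L2) hold.

Particles of a uniform set may be arbitrarily near one another, so we keep very near ones in the same patch. Put $\delta=h_0/(3^db)$ and join two particles if their distance is at most $\delta$. A simple path with $3^db+1$ vertices would stay within $h_0$ of its first vertex. That region meets at most $3^d$ cells of side $h_0$ and contains at most $3^db$ particles, so no such path exists. Every connected component therefore has diameter less than $h_0$. Put each component in the patch of one leaf that it meets. Then $X_Q\subset3Q$ and $|X_Q|\le b(3H/h_0)^d\le\max\{n,3^db\}$, which gives (L3).

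A halo cell of $Q$ with side $h$ contains a particle $y\in X_Q$ at distance less than $4h$ from a particle of another patch. Hence $4h>\delta$, and no halo cell is deeper than
\[
J=\lceil\log_2(4H/\delta)\rceil,\qquad 2^J=\Oh(n^{1/d}).
\]
Moreover, $y$ is within $h_0$ of $Q$ and within $h_0+4h$ of another leaf. It is therefore within $h_0+4h=\Oh(h)$ of the boundary of $Q$. This proves (L4) with $Z=0$. Proposition~\ref{prop:run} now gives Theorem~\ref{thm:upper} for uniform sets, with $\Oh(k\Wu)$ words.

\subsection{Nonuniform distribution}\label{sec:nonuniform}

Now let $X$ be arbitrary. This includes the exponentially refined distributions that are excluded as pathological in \cite{YTK}. Two difficulties arise. The global tree may have many more than $P$ cells, because of long chains of refinement around tight clusters. Also, particles may concentrate along cell boundaries. We put each long chain in a single group, and we move the patch boundaries.

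\paragraph{The global tree.}
Let $m=\max\{1,\lfloor n/C_0\rfloor\}$, where $C_0\ge1$ is fixed below. List the particles in Morton order, in which those of any cell are consecutive. Call every $m$th particle a \emph{marker}. The set $M$ of markers has size at most $N/m=\Oh(P)$. We use the following property.
\begin{enumerate}
\item[(M)] If $U,U'$ are unions of $\Oh(1)$ cells and $U\setminus U'$ contains at most one marker, then $U\setminus U'$ contains $\Oh(m)$ particles.
\end{enumerate}
Indeed, these particles form $\Oh(1)$ runs in the order, each of length less than $2m$.

Split a cell $B$ exactly when $7B$ contains at least two markers. The parent $\hat B$ of a cell $B$ satisfies
\[
13B\subset7\hat B\subset15B.
\]
So parents of split cells are split. The tree is finite because the markers are distinct. If $B$ is split and $B'\subset7B$ is a nonroot cell of the same side, then $7B\subset13B'\subset7\hat B'$, so $\hat B'$ is split. This proves (L1). We also record that $15B$ contains at least two markers for every nonroot $B\in\T$, and that $7Q$ contains $\Oh(m)$ particles for every leaf $Q$, by (M).

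\paragraph{The groups.}
For $\sigma\subset M$ with $|\sigma|\ge2$, put
\[
a_\sigma=\operatorname{diam}\sigma,\qquad
g_\sigma=\min\{1,\operatorname{dist}(\sigma,M\setminus\sigma)\},
\]
with $g_M=1$. The \emph{tube} of $\sigma$ consists of the cells $B\in\T$ such that
\[
15B\cap\sigma\ne\emptyset\qquad\text{and}\qquad100a_\sigma\le h_B\le g_\sigma/100.
\]
A cell of $\T$ that lies in no tube is a \emph{junction}. The root is a junction. If $B$ is in the tube of $\sigma$ and $x\in B$, then
\begin{equation}\label{eq:tube}
\|x-z\|\le9h_B\quad(z\in\sigma),\qquad
\|x-z\|\ge92h_B\quad(z\in M\setminus\sigma).
\end{equation}
Thus $B$ determines $\sigma$, and different tubes are disjoint. The groups are the nonempty tubes and the individual junctions.

\begin{lemma}\label{lem:groups}
For a suitable $C_0$, these groups satisfy (L2) and (L3) for any patches $X_Q\subset3Q$.
\end{lemma}

\begin{proof}
\emph{Number of groups.} Only $\Oh(1)$ cells have side greater than $1/100$. Let $B$ be a junction of side $h\le1/100$, and choose a marker $z\in15B$. We claim that some marker $z'$ satisfies $h/200<\|z-z'\|\le200h$. Otherwise, let $\sigma$ be the set of markers within $h/200$ of $z$. It contains all markers in $15B$, so $|\sigma|\ge2$. Also $a_\sigma\le h/100$ and $g_\sigma\ge100h$. Then $B$ lies in the tube of $\sigma$, a contradiction. Lemma~\ref{lem:count}, with $Y=M$ and $\Lambda=207$, now shows that there are $\Oh(P)$ junctions.

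By \eqref{eq:tube}, a cell and its parent cannot lie in different tubes. The parent of a largest cell of a tube is therefore a junction. So there are at most $2^d$ tubes per junction.

A junction group has one cell and owns $\Oh(m)$ particles. It remains to consider a nonempty tube. Write $a=a_\sigma$ and $g=g_\sigma$, and fix $z\in\sigma$.

\emph{Exposed cells.} Let $B$ be in the tube with $800a\le h_B\le g/800$, and let $B'\in\T$ be close to $B$. Then $100a\le h_{B'}\le g/100$. In particular $B'$ is not the root, so $15B'$ contains a marker. Its distance from $z$ is at most $8h_{B'}+80h_B+9h_B\le153h_B<g$, so it belongs to $\sigma$. Hence $B'$ is in the same tube. Exposed cells thus have sides in $[100a,800a)$ or $(g/800,g/100]$. These ranges cover at most six levels, and by \eqref{eq:tube} the tube has $\Oh(1)$ cells on each level. This proves (L2).

\emph{Particles.} Consider the shell
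\[
\mathcal A=\{x:\ 50a\le\|x-z\|\le g/5\}.
\]
Let $B_1,B_2$ be the cells containing $z$ with sides in $[a,2a)$ and $[g/5,2g/5)$, respectively. The cube $3B_1$ contains $\sigma$ and misses $\mathcal A$. The cube $3B_2$ contains $\mathcal A$ and no marker outside $\sigma$. By (M), $|X\cap\mathcal A|=\Oh(m)$.

Let $Q$ be a leaf in the tube. Some marker of $\sigma$ lies outside $7Q$, so the distance from $z$ to $3Q$ is at least $2h_Q-a\ge100a$. By \eqref{eq:tube}, all of $3Q$ is within $10h_Q\le g/10$ of $z$. Hence $3Q\subset\mathcal A$, and the tube owns $\Oh(m)$ particles. The constants in our $\Oh(m)$ bounds depend only on $d$. Choose $C_0$ so that every group owns at most $C_0m\le\max\{n,C_0\}$ particles.

\emph{Active cells.} Let $B$ be an active cell of side $h$ in the tube, with particles $x\in B$ and $y\in B'$ in an interaction pair. Both particles are within $13h\le g/5$ of $z$. If one is outside $\mathcal A$, its distance from $z$ is less than $50a\le h/2$. This cannot hold for both, since $\|x-y\|>h$. Replacing such a particle by $z$, we obtain two points of $(X\cap\mathcal A)\cup\{z\}$ that are at least $h/2$ apart and within $9h$ of $B$. By Lemma~\ref{lem:count}, the tube has $\Oh(m)=\Oh(n)$ active cells. This proves (L3).
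\end{proof}

\paragraph{The patches.}
It remains to choose the boundaries.

\begin{lemma}\label{lem:patch}
For every integer $J\ge4$, there are patches satisfying (L4) with $Z=\Oh(n2^{-J})$.
\end{lemma}

\begin{proof}
For a leaf $Q$ and $t\in[0,1)$, let $Q^t$ be the closed concentric cube of side $(1+2t)h_Q$. Then $Q\subset Q^t\subset3Q$. For $i\ge2$, let $f_i(Q,t)$ count the particles within $4\cdot2^{-i}h_Q$ of the boundary $\partial Q^t$. Only the $\Oh(n)$ particles of $7Q$ can be counted, each for a set of values of $t$ of measure at most $8\cdot2^{-i}$. By averaging, there is a value $t_Q$ with
\begin{equation}\label{eq:avg}
\sum_{i\ge J-2}f_i(Q,t_Q)=\Oh(n2^{-J}).
\end{equation}
Order the leaves arbitrarily. Put each particle in the patch of the first leaf $Q$ for which $Q^{t_Q}$ contains it.

Consider a halo cell of $Q$ with depth $j$ and side $h$. It contains a particle $y\in X_Q$ within $4h$ of a particle $x\in X_{Q'}$, where $Q'\ne Q$ is close to $Q$ by Lemma~\ref{lem:close}(c). Let $R$ be the earlier of $Q$ and $Q'$. Exactly one of $x,y$ lies in $R^{t_R}$, so $y$ is within $4h$ of $\partial R^{t_R}$. Here $h=2^{-i}h_R$ with $|i-j|\le3$, and there are $\Oh(1)$ possible leaves $R$.

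Counting all cells of side $h$ near these boundaries gives $c_j(Q)=\Oh(2^{(d-1)j})$. Distinct cells of one depth contain distinct particles $y$. Summing \eqref{eq:avg} over the possible leaves $R$ therefore gives $\sum_{j>J}c_j(Q)=\Oh(n2^{-J})$.
\end{proof}

To finish the proof of Theorem~\ref{thm:upper}, note that $1\le\Wa\le n$ and take
\[
J=4+\lceil\log_2(n/\Wa)\rceil.
\]
Then $Z=\Oh(\Wa)$. If $\Wa=n^{1-1/d}$, then $2^{(d-1)J}=\Oh(\Wa)$. Otherwise $\Wa^{s+1}=n^s/\eps$, and $2^{sJ}/\eps=\Oh((n/\Wa)^s/\eps)=\Oh(\Wa)$. In both cases Proposition~\ref{prop:run} gives $\Oh(k\Wa)$ words. Table~\ref{tab:break} summarizes the two phases.

\begin{table}[ht]
\centering
\caption{Breakdown by phase. Messages and words are totals per process.}
\label{tab:break}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Phase & Messages & Rounds & Words (uniform) & Words (arbitrary)\\
\hline\hline
Global M2M, M2L, L2L & $\Oh(1)$ & $\Oh(\log P)$ & $\Oh(k)$ & $\Oh(k)$\\
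Local, filtered M2L & $\Oh(1)$ & $1$ & $\Oh(k\Wu)$ & $\Oh(k\Wa)$\\
\hline
\end{tabular}
\end{table}

\subsection{Lower bounds}\label{sec:lower}

Everything that a process receives, including any headers or timing information that it uses, is regarded as one binary string. Its outputs are functions of this string and of its own charges. Since \eqref{eq:acc} is invariant under scaling, we may use integer coordinates.

For positive integers $\ell,L$, let the \emph{frame} $F(\ell,L)$ consist of the points of $\{0,\dots,\ell L-1\}^d$ that have at most one coordinate not divisible by $L$. It has $\ell^d(1+d(L-1))$ points, and $F(\ell,1)$ is the cubic lattice. We first show that every balanced assignment cuts a frame in many well-separated places.

\begin{lemma}\label{lem:cut}
Let $X=F(\ell,L)$ and $P\ge4$, and let $D\ge2$ be an integer. For every balanced assignment there are a process, a unit vector $e$, and particles $y_1,\dots,y_t$ with
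\[
t=\Omega\bigl((n/L)^{1-1/d}D^{1-d}\bigr),
\]
such that the process holds a particle at every $y_i+e$ but holds no $y_i$. Moreover, $|y_i-y_j|\ge\frac12LD\|v_i-v_j\|$ for some distinct $v_1,\dots,v_t\in\mathbb Z^{d-1}$.
\end{lemma}

\begin{proof}
Let $Y$ be the largest set held by a process, so that $n\le|Y|\le2n\le N/2$. Divide $X$ into the $\ell^d$ blocks $X\cap(L\omega+[0,L)^d)$, where $\omega\in\{0,\dots,\ell-1\}^d$. Put $\alpha=|Y|/(1+d(L-1))$. Then $n/(dL)\le\alpha\le\ell^d/2$, and $Y$ meets at least $\alpha$ blocks. A \emph{column} is the union of the $\ell$ blocks along an axis-parallel line. It is connected under unit steps.

The Loomis--Whitney inequality \cite{LW} states that, for finite $E\subset\mathbb Z^d$, the sizes of the projections of $E$ onto the $d$ coordinate hyperplanes have product at least $|E|^{d-1}$. So in some direction at least $\alpha^{1-1/d}$ columns meet $Y$. At most $\alpha/\ell\le2^{-1/d}\alpha^{1-1/d}$ of them are contained in $Y$. Each of the others contains points $y\notin Y$ and $y+e\in Y$, for one of the $2d$ signed coordinate vectors $e$.

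Label these columns by their $d-1$ fixed block coordinates. Keep the most frequent combination of $e$ and the label modulo $D$. This retains a fraction of at least $D^{1-d}/(2d)$. The retained labels have the form $\omega_0+Dv_i$, and
\[
|y_i-y_j|\ge L(D\|v_i-v_j\|-1)\ge\tfrac12LD\|v_i-v_j\|\qquad(i\ne j).\qedhere
\]
\end{proof}

Take the first $r\le t$ of these particles, and put
\[
x_i=y_i+e,\qquad A_{ij}=|x_i-y_j|^{-s},\qquad
\Sigma_\alpha=\max_{i\le r}\sum_{j\le r,\ j\ne i}|y_i-y_j|^{-\alpha}.
\]
Note that $A_{ii}=1$. The $l$th nearest neighbor of a point of $\mathbb Z^{d-1}$ is at distance $\Omega(l^{1/(d-1)})$. Hence, for each fixed $\alpha>0$,
\begin{equation}\label{eq:sigma}
\Sigma_\alpha=\Oh\Bigl((LD)^{-\alpha}\sum_{l=1}^r l^{-\alpha/(d-1)}\Bigr).
\end{equation}

\begin{lemma}\label{lem:bits}
There is $\gamma=\gamma(s)>0$ with the following property. If $\eps\Sigma_s\le\gamma$ and $\Sigma_{s+2}\le\gamma$, then the process of Lemma~\ref{lem:cut} receives at least $r$ bits for some charges in $\{0,1\}$.
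\end{lemma}

\begin{proof}
Take $\gamma\le2^{-s-2}$, so that $|y_i-y_j|\ge2$ for $i\ne j$. The matrix $G_{ij}=(8^{2/s}+|y_i-y_j|^2)^{-s/2}$ has diagonal $1/8$. It is positive semidefinite, because its entries are a fixed positive multiple of the Gaussian mixture
\[
\int_0^\infty\tau^{s/2-1}e^{-8^{2/s}\tau}\,e^{-\tau|y_i-y_j|^2}\,d\tau.
\]
For $i\ne j$ and $z=y_i-y_j$, Taylor's theorem gives
\[
\tfrac12(A_{ij}+A_{ji})=\tfrac12\bigl(|z+e|^{-s}+|z-e|^{-s}\bigr)
=|z|^{-s}+\Oh(|z|^{-s-2})=G_{ij}+\Oh(|z|^{-s-2}).
\]
Thus $\frac12(A+A^T)-G-\frac78I$ is symmetric with absolute row sums $\Oh(\gamma)$. For small $\gamma$, it follows that $v^TAv\ge\frac34|v|^2$ for all $v$. If $v\in\{-1,0,1\}^r$ is nonzero, then $\sum_i|v_i|=|v|^2$, so
\begin{equation}\label{eq:sep}
\|Av\|\ge3/4.
\end{equation}

Give $y_1,\dots,y_r$ charges in $\{0,1\}$, and give all other particles charge zero. The charges held by our process are then zero. Since $|x_i-y_j|\ge|y_i-y_j|/2$, we have $w(x_i)\le1+2^s\Sigma_s$. Suppose that two different patterns $q,q'$ lead to the same received string. They then lead to the same outputs at all $x_i$, and \eqref{eq:acc} implies
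\[
\|A(q-q')\|\le2\eps(1+2^s\Sigma_s)\le\tfrac12+2^{s+1}\gamma.
\]
For small $\gamma$ this contradicts \eqref{eq:sep}. So there are $2^r$ different strings, and one has length at least $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Gamma\ge2$ be a constant, to be chosen last. For (a), put
\[
W=\Wu,\qquad L=1,\qquad D=\lceil\Gamma n^{1/d}W^{-1/(d-1)}\rceil.
\]
For (b), let $W$ be the value of $\Wa$ with $\nu$ in place of $n$, and put
\[
L=\lceil\Gamma\nu W^{-d/(d-1)}\rceil,\qquad D=2.
\]
In (b), take $X=F(\ell,L)$ with the least $\ell$ for which $N\ge\nu P$. If $\ell\ge2$ then $N\le2^d\nu P$, and if $\ell=1$ then $N\le dL=\Oh_\Gamma(\nu)$. Hence $\nu\le n=\Oh_\Gamma(\nu)$ and $W=\Omega_\Gamma(\Wa)$.

In both cases $LD\ge\Gamma$, and Lemma~\ref{lem:cut} gives $t=\Omega_\Gamma(W)$. Set $r=\min\{t,\lceil W\rceil\}$. If $s<d-1$, then \eqref{eq:sigma} gives
\[
\Sigma_s=\Oh\bigl((LD)^{-s}W^{1-s/(d-1)}\bigr)=
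\begin{cases}
\Oh(\Gamma^{-s}Wn^{-s/d})&\text{in (a)},\\
\Oh(\Gamma^{-s}W^{s+1}\nu^{-s})&\text{in (b)}.
\end{cases}
\]
Both expressions are $\Oh(\Gamma^{-s}/\eps)$ by the definition of $W$. If $s>d-1$, the series in \eqref{eq:sigma} converges and $\Sigma_s=\Oh(\Gamma^{-s})$. In either case $\eps\Sigma_s=\Oh(\Gamma^{-s})$, with a constant independent of $\Gamma$ and $\eps$.

If $s>d-3$, the series for $\Sigma_{s+2}$ converges, so $\Sigma_{s+2}=\Oh(\Gamma^{-s-2})$. A large $\Gamma$ depending only on $d$ and $s$ then meets both conditions of Lemma~\ref{lem:bits}. If $s\le d-3$, use $\Sigma_{s+2}\le\Sigma_s=\Oh(\Gamma^{-s}/\eps)$ and let $\Gamma$ depend also on $\eps$. Lemma~\ref{lem:bits} gives $r=\Omega_\Gamma(W)$ bits.
\end{proof}

\section{Algebraic Variants of the Filtered Method}\label{sec:alg}

The correspondence between the FMM and multiplication by an $\mathcal H^2$-matrix \cite{HKS} is described in \cite{YTK}. Apart from the discussion of rounding, our upper bounds used only the nesting of the expansions and the decay of the kernel. They therefore transfer to matrices that have no analytic kernel.

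\subsection{Representation}

We say that $K\in\mathbb R^{X\times X}$ is an \emph{$\mathcal H^2$-matrix of rank $k$ on the cell tree} if the following data are given.
\begin{itemize}
\item Each nonempty cell $B$ has bases $U_B,V_B$ with $k$ columns and with rows indexed by $X\cap B$.
\item The bases are nested: the rows of $U_{\hat B}$ and $V_{\hat B}$ that belong to a child $B$ are $U_BE_B$ and $V_BF_B$, for $k\times k$ transfer matrices $E_B,F_B$.
\item On each interaction pair $(B,B')$ of nonempty cells, the block of $K$ is $U_BS_{BB'}V_{B'}^T$.
\end{itemize}
The diagonal of $K$ is arbitrary. Dense near-field blocks between the leaves of a full tree, with at most $k$ particles per leaf, fit this definition: use identity bases, padded with zeros, below the leaves.

\subsection{Matrix-vector multiplication}

\begin{theorem}\label{thm:h2}
Let $X$ be arbitrary and let $K$ be an $\mathcal H^2$-matrix of rank $k$ on the cell tree, known at setup. Each of the following can be computed in exact arithmetic with a balanced assignment, in $\Oh(\log P)$ rounds, with $\Oh(1)$ messages and $\Oh(k^2n)$ operations per process.
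\begin{enumerate}
\item[(a)] The exact product $Kq$, with $\Oh(kn^{1-1/d})$ words per process.
\item[(b)] If $|K_{xy}|\le|x-y|^{-s}$ for $x\ne y$, a vector $\tilde u$ with $|\tilde u(x)-(Kq)_x|\le\eps w(x)$ for all $x$. This takes $\Oh(k\Wa)$ words per process, and $\Oh(k\Wu)$ if $X$ is uniform.
\end{enumerate}
\end{theorem}

\begin{proof}
Diagonal entries are applied locally. In the proof of Proposition~\ref{prop:run}, define the expansion of $Y\subset X\cap B$ as $V_B^Tq_Y$, where $q_Y$ agrees with $q$ on $Y$ and is zero elsewhere in $X\cap B$. Every upward translation in that proof goes from a cell to an ancestor, including those in the circuit of Lemma~\ref{lem:contract}. It is therefore a product of transposed transfer matrices, which is one $k\times k$ matrix prepared at setup. The matrices $S_{BB'}$ replace M2L, and the transposed passes use $U,E$ in place of $V,F$. There is no approximation error.

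For (a), use the layout of Section~\ref{sec:nonuniform} with $J=4+\lceil\frac1d\log_2n\rceil$, and withhold nothing. By Lemma~\ref{lem:patch}, each leaf has $\Oh(2^{(d-1)J}+n2^{-J})=\Oh(n^{1-1/d})$ halo cells. For (b), use the layouts and filter of Theorem~\ref{thm:upper}. The estimate \eqref{eq:omit} needs only the assumed bound on the entries.
\end{proof}

Part (a) is a linear computation, while part (b) branches on the charges. This branching is necessary. Call an algorithm \emph{linear} if its communication pattern is fixed and every transmitted word and output of a process is a fixed linear combination of its own charges and the words it has received. The usual FMM and the usual $\mathcal H$, $\mathcal H^2$ and HSS matrix-vector products are linear.

\begin{theorem}\label{thm:linear}
Let $d=3$, $s=1$ and $P\ge4$, and let $X$ be a cubic lattice. For every balanced assignment and every linear algorithm satisfying \eqref{eq:acc}, some process receives $\Omega(n^{2/3}/\log2n)$ words, even if words are exact real numbers.
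\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cut} with $L=1$ and $D=4$, and take $r=t$. Then $r=\Omega(n^{2/3})$, $r\le2n$, and $|y_i-y_j|\ge2$ for $i\ne j$. Set all charges other than those of $y_1,\dots,y_r$ to zero. The algorithm maps these $r$ charges to the outputs at $x_1,\dots,x_r$ by a matrix $\tilde A$. This map factors through the words received by the process, so their number is at least $\operatorname{rank}\tilde A$.

Applying \eqref{eq:acc} to single unit charges gives $|\tilde A_{ij}-A_{ij}|\le A_{ij}/4$. Hence $\operatorname{tr}\tilde A\ge3r/4$. By \eqref{eq:sigma}, the Frobenius norm satisfies $\|\tilde A\|_F^2=\Oh(r(1+\Sigma_2))=\Oh(r\log2r)$. The trace is at most the sum of the singular values, so the Cauchy--Schwarz inequality gives the classical estimate
\[
\operatorname{rank}\tilde A\ge\frac{(\operatorname{tr}\tilde A)^2}{\|\tilde A\|_F^2}
=\Omega\Bigl(\frac r{\log2r}\Bigr)=\Omega\Bigl(\frac{n^{2/3}}{\log2n}\Bigr).\qedhere
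\]
\end{proof}

\section{Conclusions}\label{sec:concl}

For the Coulomb potential at fixed accuracy, the surface-to-volume ratio governs the communication of linear algorithms, up to a logarithm. An algorithm that inspects the charges can send polynomially fewer words under the same error guarantee. With setup excluded and balanced assignments, we have proved the following.
\begin{itemize}
\item At fixed accuracy and for $0<s<d-1$, the optimal exponent of $N/P$ is $s/d$ for uniform distributions and $s/(s+1)$ over all distributions. For the Coulomb potential these are $1/3$ and $1/2$, in place of $2/3$.
\item The upper bounds need only $\Oh(1)$ messages and linear work per process, in $\Oh(\log P)$ rounds, regardless of the depth of the tree.
\item An $\mathcal H^2$-matrix of bounded rank on the cell tree of any point set can be applied exactly with $\Oh((N/P)^{1-1/d})$ words per process. If its entries are bounded by $|x-y|^{-s}$, the filtered bounds hold for approximate products.
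\end{itemize}

The improvement in the exponent is asymptotic. In the Coulomb case it requires $N/P$ to be large compared with $\eps^{-3}$, and our constants are not optimized. We make no claim of a practical speedup at high accuracy, where Theorem~\ref{thm:lower} confirms the exponent $2/3$. Four problems remain open.
\begin{itemize}
\item What is the exact order of communication at the critical exponent $s=d-1$, which is the decay rate of the three-dimensional force?
\item Can a linear algorithm gain the logarithm allowed by Theorem~\ref{thm:linear}?
\item How much of the factor $k$ and of the word length, which separate Theorems~\ref{thm:upper} and~\ref{thm:lower}, is necessary?
\item How much communication is needed to construct the layout, and to maintain it when the particles move?
\end{itemize}

\end{document}
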